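# Global Convergence of Natural-Gradient Flow over Variational Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with mixtures can be run as an iteration on the mixing distribution, in which a preconditioned gradient step moves the components and a mirror descent step reweights them. The guarantee of Nguyen, Sakurai and Mamitsuka (2025) for this iteration controls only gradient norms. We prove that its natural-gradient version with Gaussian components converges to the posterior itself. From one fixed multiscale initialization and with constant step sizes, the Kullback–Leibler (KL) divergence averaged over $N$ iterations is $O(\log N/N)$. The target need not be log-concave, differentiable, or satisfy a functional inequality. Covariances may be diagonal or full, and the component step size is arbitrary. The proof uses a martingale across scales to represent the target, up to slight smoothing, by components that the algorithm hardly moves.

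## 1 Introduction

Variational inference (VI) replaces an intractable posterior $\pi$ by a tractable distribution that is close to it in KL divergence. Gaussian mixtures can approximate multimodal posteriors, and natural-gradient methods are a standard way to fit them (Lin et al., 2019; Arenz et al., 2023). The objective is not convex in the component parameters, so a small gradient does not certify a good approximation.

Nguyen, Sakurai and Mamitsuka (2025), hereafter NSM, optimize a mixing distribution $\rho$ over the variational parameters. Each iteration transports $\rho$ along a preconditioned gradient and then reweights it. With the inverse Fisher matrix as preconditioner, they call the method NGFlowVI. Their main result is a descent inequality in the infinite-particle regime. It gives an $O(1/N)$ bound on averaged squared gradient norms, and they point out that global optimality does not follow.

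We ask whether this iteration finds the posterior. The reweighting step alone is a convex method, but transport may carry away the components on which a good mixture relies. Our observation is that the natural gradient at a component of variance $t$ detects only the oscillation of the log-density ratio at scale $\sqrt t$. Oscillations at different scales are orthogonal. They therefore cannot all be large, and near almost every point there is a scale at which the components barely move.

This leads to the following results.

First, we prove *global convergence with an explicit rate* for NGFlowVI in the infinite-particle regime (Theorem 2). The bound is on the KL divergence to the posterior. It needs no smallness of the component step, no added particles or noise, and no assumption on the iterates. The dimension does not enter the exponent of the rate.

Second, the result is *robust to the component update*. It covers full covariances, which NSM leave to future work, and every preconditioner after an arbitrarily weak damping. An acceptance test transfers the rate to the last iterate (Proposition 3). With one component held in place, finitely many particles suffice (Proposition 4).

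## 2 Related Work

We recall the iteration and then review the closest convergence results.

### 2.1 Gradient Flows over Variational Parameters

Write $\pi=e^{-f}$ for the normalized posterior on $\mathbb R^d$. The algorithm does not use the normalizing constant. Let $\Omega$ be the set of pairs $\lambda=(\mu,\Sigma)$ with $\Sigma\succ0$, and let $q_\lambda$ be the density of $\mathcal N(\mu,\Sigma)$. For $\rho\in\mathcal P(\Omega)$ put

$$q_\rho=\int q_\lambda\,d\rho(\lambda),\qquad \mathcal L(\rho)=\mathrm{KL}(q_\rho\|\pi),\qquad h_\rho=\log\frac{q_\rho}{\pi},\qquad g_\rho(\lambda)=\int h_\rho\,q_\lambda .$$

Up to a constant, $g_\rho$ is the first variation of $\mathcal L$. The iteration of NSM is

$$\bar\rho_n=(T_n)_\#\rho_n,\qquad \rho_{n+1}=c_n^{-1}e^{-\eta\bar g_n}\bar\rho_n,\qquad c_n=\int e^{-\eta\bar g_n}d\bar\rho_n. \tag{1}$$

Here $q_n,h_n,g_n$ belong to $\rho_n$, and $\bar q_n,\bar h_n,\bar g_n$ belong to $\bar\rho_n$. The map $T_n$ is a preconditioned gradient step on $g_n$. For NGFlowVI with step size $\tau$, it sends $(\mu,\Sigma)$ to

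$$\Sigma_+^{-1}=\Sigma^{-1}+\tau\nabla_\mu^2g_n(\lambda),\qquad \mu_+=\mu-\tau\Sigma_+\nabla_\mu g_n(\lambda). \tag{2}$$

NSM take $\tau=\eta$ and keep only the diagonal of the Hessian.

### 2.2 Mirror Descent and Wasserstein–Fisher–Rao Methods

Without transport, (1) is entropic mirror descent. Daudel et al. (2021) prove an $O(1/N)$ rate for it among measures dominated by the initialization, and Aubin-Frankowski et al. (2022) analyze such schemes through relative smoothness. Chizat (2022b) obtains $O(\log N/N)$ for smooth convex problems on measures by using a comparator that depends on $N$. Chopin et al. (2024) prove a linear rate when the update acts directly on the latent density. None of these schemes moves components.

With transport, Chizat and Bach (2018) and Yan et al. (2024) prove optimality provided that the trajectory converges. Wang et al. (2026) remove this proviso for maximum likelihood with Gaussian location mixtures. They use a finite-dimensional reduction tied to the finite data set, and they obtain no uniform iteration bound. Chizat (2022a) obtains global rates for nondegenerate sparse problems when transport is slow compared with reweighting. De Castro et al. (2026) add a birth process and obtain rates with dimension-dependent exponents.

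We borrow from Chizat (2022a,b) the strategy of comparing with a horizon-dependent measure and treating transport as a perturbation of mirror descent. In our setting, the smallness of that perturbation has to be proved rather than arranged through the step size.

### 2.3 Guarantees for Gaussian Mixture VI

Huix et al. (2024) prove a descent lemma for mixtures with fixed variance and equal weights. Arenz et al. (2020) derive componentwise updates from a variational bound, which we reuse in Lemma 5. Che et al. (2026) prove exponential convergence of a natural-gradient scheme for Gaussian targets, and local convergence for well-separated mixtures. We know of no earlier global rate for (1)–(2) on general targets.

Our martingale of Gaussian conditional laws is related to stochastic localization (Eldan, 2013). Summing oscillations over scales is the martingale form of Littlewood–Paley theory (Stein, 1970). These tools are classical. Our contribution is to use them to build a comparator adapted to the algorithm's own trajectory.

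## 3 Main Results

### 3.1 Assumptions and the Weight Update

For a displacement $(u,U)$ of $\lambda=(\mu,\Sigma)$, the Fisher norm is

$$\|(u,U)\|_\lambda^2=|\Sigma^{-1/2}u|^2+\tfrac12\|\Sigma^{-1/2}U\Sigma^{-1/2}\|_F^2 .$$

Let $G_n(\lambda)$ be the dual norm of $\nabla g_n(\lambda)$, which is the Fisher length of the natural gradient. Fix a Gaussian density $p=\mathcal N(0,vI)$, and put $t_j=2^{-j}$ and $a_j=1/(j(j+1))$. We assume the following.

**(A1)** The density $\pi$ is bounded by some $M$. For some $c,k$, we have $|f(z)|\le c(1+|z|)^k$, and $\pi$ has a finite moment of order $\max\{4,2k\}$.

**(A2)** For some $\alpha\in(0,1]$, the initialization satisfies $\rho_0\ge\alpha\sum_{j\ge1}a_j\,p\otimes\delta_{t_jI}$.

**(A3)** The maps $T_n:\Omega\to\Omega$ are measurable. For some $\kappa\ge1$ and all $n,\lambda$,

$$\kappa G_n(\lambda)\le\tfrac1{20}\quad\Longrightarrow\quad\|T_n\lambda-\lambda\|_\lambda\le\kappa G_n(\lambda).$$

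Assumption (A2) says that a fraction $\alpha$ of the initial components have Gaussian means and heavy-tailed log-precisions. The others are arbitrary. This choice involves neither the target nor the number of iterations. Assumption (A3) places no restriction on components whose gradient is large.

**Remark 1.** The update (2), diagonal or full, satisfies (A3) with $\kappa=\max\{1,2\tau\}$ for every $\tau>0$. If it fails to return a positive-definite matrix, any measurable repair is allowed, since this happens only outside the range of (A3).

More generally, let $\mathbf F$ be the Fisher matrix. A gradient step in $(\mu,\Sigma)$ or $(\mu,\Sigma^{-1})$ with a preconditioner $\mathbf C\preceq\kappa_0\mathbf F^{-1}$ satisfies (A3) with $\kappa=\max\{1,2\tau\kappa_0\}$. Any preconditioner meets this condition once it is replaced by $(\mathbf C^{-1}+\mathbf F/\kappa_0)^{-1}$, and our bound depends only on $\log\kappa_0$. Appendix C verifies these claims.

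The weight update needs no regularity at all.

**Proposition 1.** *Assume (A1) and $\eta\in(0,1]$. For any $\rho_0$ and any measurable maps $T_n$, the iteration (1) is well defined, $0<c_n\le1$, and*

$$\mathcal L(\rho_{n+1})\le-\eta^{-1}\log c_n\le\mathcal L(\bar\rho_n).$$

Appendix A contains the proof.

### 3.2 Global Convergence

Let $X\sim\pi$ and $\xi\sim\mathcal N(0,I)$ be independent, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The target enters our bound through two quantities, both finite by (A1):

$$D=\Big\|\log_+\frac{M}{p(X+\xi)}\Big\|_2,\qquad \omega_m=\big\|f(X+\sqrt{t_m}\,\xi)-f(X)\big\|_2 .$$

The first measures the mismatch between $p$ and $\pi$. The second is a mean-square modulus of continuity of $f$.

**Theorem 2.** (Global convergence) *Assume (A1)–(A3) and $\eta\in(0,1]$. For all integers $N,m\ge1$ and all $Q\ge\max\{3,m,\kappa,\omega_m,D,\log(1/\alpha)\}$,*

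$$\frac1N\sum_{n=1}^N\mathrm{KL}(q_n\|\pi)\;\le\;\omega_m+\frac{D+\log(1/\alpha)+16\log(20QN)}{\eta N}. \tag{3}$$

Appendix B contains the proof. The integer $m$ is a parameter of the analysis only. By convexity, (3) also bounds $\mathrm{KL}(\hat q_N\|\pi)$ for the Gaussian mixture $\hat q_N=N^{-1}\sum_{n=1}^Nq_n$.

**Corollary.** *Under the assumptions of Theorem 2, the left side of (3) tends to zero. If $\omega_m\le\beta/m$ for some $\beta\ge1$ and all $m$, it is at most*

$$\frac{1+D+\log(1/\alpha)+16\log(20QN)}{\eta N}=O\Big(\frac{\log N}{N}\Big),$$

*where $Q=\max\{3,2\beta N,\kappa,D,\log(1/\alpha)\}$.*

Appendix C derives the corollary. Its regularity condition asks only for a logarithmic modulus of continuity.

**Remark 2.** We analyze the exact gradient of the first variation, as Propositions 3 and 5 of NSM do. Their implementation also includes a score term and a logarithmic transformation of the precisions at every step, and we do not analyze those modifications. We do not rely on their descent inequality. Its proof bounds $\mathbb E|h_1h_2|$ by $\mathbb E|h_1|\,\mathbb E|h_2|$, which is not valid in general.

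### 3.3 Convergence of the Last Iterate

An arbitrary step size need not give a monotone objective, which is why (3) is an average. Monotonicity can be enforced one component at a time.

**Proposition 3.** *In the setting of Theorem 2, suppose that $\mathcal L(\bar\rho_n)\le\mathcal L(\rho_n)$ for all $n$. Then (3) and the corollary hold with $\mathrm{KL}(q_N\|\pi)$ on the left side. The hypothesis holds whenever*

$$g_n(T_n\lambda)+\mathrm{KL}(q_{T_n\lambda}\|q_\lambda)\le g_n(\lambda)\qquad\text{for all }n,\lambda. \tag{4}$$

Appendix D contains the proof. Leaving a component in place when its proposed move violates (4) preserves (A3). Backtracking on $\tau$ in (2) does so as well.

### 3.4 Finitely Many Particles

Fix $N,m\ge1$. Let $\Gamma=\mathrm{KL}(p\|\pi)$, and choose

$$Q\ge\max\{3,m,\kappa,\omega_m,D,\Gamma\},\qquad \delta=\frac1{50N^2Q},\qquad J_*=\lceil(20QN)^{12}\rceil,\qquad R^2\ge\frac{2(\mathbb E|X|^2+d)}{\delta^{2}}.$$

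For $m\le j\le J_*$, take a minimal $(\delta\sqrt{t_j}/2)$-net of the centered ball of radius $R$. Let $r_j$ be a measurable nearest-point map from the ball to this net. Give the component $(x,t_jI)$ the weight $\frac12a_j\int_{r_j^{-1}(x)}p$. Assign all remaining mass to $\lambda_\circ=(0,vI)$.

The standard volume bound shows that this initialization has at most $1+J_*(1+4R\,2^{J_*/2}/\delta)^d$ components.

**Proposition 4.** *Assume (A1), (A3), $\eta\in(0,1]$, and $T_n\lambda_\circ=\lambda_\circ$ for all $n$. From this finite initialization, (3) holds with $\alpha=1/2$.*

Appendix E contains the proof. The particle count is far too large for practice. The point of the proposition is that the guarantee does not require a continuum of components.

## 4 Examples

Suppose that $\pi$ is bounded, has all moments, and satisfies

$$|f(z)-f(z')|\le\ell\,|z-z'|\,(1+|z|+|z'|)^k.$$

Then (A1) holds and $\omega_m\le\ell\,2^{-m/2}\big\||\xi|(1+2|X|+|\xi|)^k\big\|_2$, so the rate is $O(\log N/N)$. This class contains finite Gaussian mixtures and banana-shaped densities. It also contains posteriors of ReLU networks with a Gaussian prior and a logistic or fixed-variance Gaussian likelihood.

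As a quantitative example, let $\pi$ be any mixture of unit-covariance Gaussians with means of norm at most $S$. Taking $v=1+S^2/d$ gives $D\le\frac d2\log v+5d$. The averaged KL divergence is then

$$O\Big(\frac{d\log(2+S)+\log(2\kappa N/\alpha)}{\eta N}\Big),$$

regardless of the number of modes or the barriers between them.

## 5 Conclusions

We strengthened the stationarity guarantee for natural-gradient flow over variational parameters to convergence to the posterior at rate $O(\log N/N)$. The proof relies on the narrow components in the initialization, and it assumes exact expectations. It bounds the number of iterations, not their cost. We do not treat non-Gaussian components or the undamped Euclidean preconditioner. We also leave open last-iterate convergence without a monotonicity condition, and whether the logarithm is necessary.

## A Proof of Proposition 1

We repeatedly use the elementary inequality

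$$(\log_+x)^2\le x\qquad(x\ge0). \tag{5}$$

Restricting $\rho$ to a compact set of positive mass shows that $\log q_\rho(z)\ge-C_\rho(1+|z|^2)$. Together with (5) and (A1), this gives $h_\rho\in L^2(q_\lambda)$ for every $\lambda$. Hence $g_\rho$ is finite and smooth, and we may differentiate it under the integral sign.

Jensen's inequality gives

$$\int e^{-g_\rho}d\rho\le\iint\frac{\pi}{q_\rho}\,q_\lambda\,dz\,d\rho=1.$$

By concavity of $x^\eta$, it follows that $0<c_n\le1$.

**Lemma 5.** *Let $r>0$ satisfy $\int r\,d\rho=1$, and let $T:\Omega\to\Omega$ be measurable. Then*

$$\mathcal L\big(T_\#(r\rho)\big)\le\int\big[\log r(\lambda)+g_\rho(T\lambda)+\mathrm{KL}(q_{T\lambda}\|q_\lambda)\big]\,r(\lambda)\,d\rho(\lambda).$$

*Proof.* Consider the probability measures

$$r(\lambda)q_{T\lambda}(z)\,d\rho(\lambda)\,dz\qquad\text{and}\qquad\frac{\pi(z)q_\lambda(z)}{q_\rho(z)}\,d\rho(\lambda)\,dz.$$

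Their $z$-marginals are $q_{T_\#(r\rho)}$ and $\pi$. Their KL divergence is the right side of the claim. Fubini's theorem applies here because the negative part of a log-likelihood ratio is integrable under the first measure. Passing to marginals cannot increase KL. ∎

Apply the lemma to $\bar\rho_n$ with $T=\mathrm{id}$ and $r=e^{-\eta\bar g_n}/c_n$. The bracket equals

$$-(\eta^{-1}-1)\log r-\eta^{-1}\log c_n.$$

Since $\int r\log r\,d\bar\rho_n\ge0$, the first inequality of the proposition follows. The second follows from Jensen's inequality and the identity $\int\bar g_n\,d\bar\rho_n=\mathcal L(\bar\rho_n)$. ∎

## B Proof of Theorem 2

We follow each initial component through the iteration. Set $\Phi_0=\mathrm{id}$, $\Phi_{n+1}=T_n\circ\Phi_n$, and

$$\log w_n(\lambda)=\sum_{k<n}\big[-\log c_k-\eta\,\bar g_k(\Phi_{k+1}\lambda)\big]. \tag{6}$$

Then $\rho_n=(\Phi_n)_\#(w_n\rho_0)$, $\bar\rho_n=(\Phi_{n+1})_\#(w_n\rho_0)$, and $\int w_n\,d\rho_0=1$.

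### B.1 Gaussian Estimates

For $\lambda=(\mu,\Sigma)$, $\lambda'=(\mu',\Sigma')$ and $s\ge1$, the definition of the Fisher norm gives

$$\Sigma\preceq s\Sigma'\quad\Longrightarrow\quad\|\cdot\|_{\lambda'}\le s\|\cdot\|_\lambda. \tag{7}$$

We write $\mathbb E_\lambda$ for expectation under $q_\lambda$.

**Lemma 6.** *Let $\varepsilon=\|\lambda'-\lambda\|_\lambda\le1/10$ and $r=q_{\lambda'}/q_\lambda$. Then $\mathbb E_\lambda r^k\le e^{5\varepsilon^2}$ for $k\in\{-1,2,3\}$. Consequently, for $\phi\in L^2(q_\lambda)$,*

$$|\mathbb E_{\lambda'}\phi-\mathbb E_\lambda\phi|\le\tfrac52\,\varepsilon\,(\mathbb E_\lambda\phi^2)^{1/2}. \tag{8}$$

*Proof.* After an affine change of variables, $\lambda=(0,I)$ and $\lambda'=(u,I+\operatorname{diag}(x))$. Then $\varepsilon^2=|u|^2+\frac12|x|^2$ and $|x_i|\le0.15$. Gaussian integration gives

$$\mathbb E_\lambda r^k=\prod_i\big[(1+x_i)^{k-1}(1-(k-1)x_i)\big]^{-1/2}\exp\frac{k(k-1)u_i^2}{2(1-(k-1)x_i)}.$$

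For $k=-1,2,3$, the bracket equals $1-x_i^2/(1+x_i)^2$, $1-x_i^2$ and $1-3x_i^2-2x_i^3$, respectively. Each is at least $1-3.3x_i^2\ge e^{-4x_i^2}$. The exponent in the last factor is at most $5u_i^2$. This proves the moment bound.

It follows that $\mathbb E_\lambda(r-1)^2\le e^{5\varepsilon^2}-1\le6\varepsilon^2$. The Cauchy–Schwarz inequality now gives (8). ∎

For $\lambda^0=(y,tI)$, define the oscillation at a single scale by

$$V_n(\lambda^0)=\operatorname{Var}\Big[g_n\big(y+\sqrt{t/2}\,\xi,\ \tfrac t2I\big)\Big].$$

**Lemma 7.** *If $\|\lambda-\lambda^0\|_{\lambda^0}\le1/20$, then $G_n(\lambda)\le8\sqrt{V_n(\lambda^0)}$.*

*Proof.* Write $\lambda=(\mu,\Sigma)$, so that $\|\Sigma/t-I\|_{\rm op}\le\sqrt2/20$. Put $\tilde\lambda=(\mu,\Sigma-\frac t2I)$ and $\tilde\lambda^0=(y,\frac t2I)$. By (7),

$$\|\tilde\lambda-\tilde\lambda^0\|_{\tilde\lambda^0}\le\tfrac1{10},\qquad\|\cdot\|_{\tilde\lambda}\le\tfrac52\|\cdot\|_\lambda.$$

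Let $\phi(x)=g_n(x,\frac t2I)-g_n(\lambda^0)$. Since Gaussian convolutions compose,

$$\mathbb E_{\tilde\lambda^0}\phi^2=V_n(\lambda^0),\qquad g_n(\lambda)-g_n(\lambda^0)=\mathbb E_{\tilde\lambda}\phi.$$

The derivative of $g_n$ at $\lambda$ in a direction $\Delta$ is therefore $\mathbb E_{\tilde\lambda}[\phi s]$, where $s$ is the score of $q_{\tilde\lambda}$ in that direction. This score is a polynomial of degree at most two, and $\mathbb E_{\tilde\lambda}s^2=\|\Delta\|_{\tilde\lambda}^2$.

For a polynomial of degree at most two in Gaussian variables, hypercontractivity gives $\|s\|_4\le3\|s\|_2$ (Janson, 1997, Theorem 5.10). With $r=q_{\tilde\lambda}/q_{\tilde\lambda^0}$, two applications of Cauchy–Schwarz and Lemma 6 yield

$$|\mathbb E_{\tilde\lambda}[\phi s]|\le(\mathbb E_{\tilde\lambda^0}\phi^2)^{1/2}(\mathbb E_{\tilde\lambda}s^4)^{1/4}(\mathbb E_{\tilde\lambda^0}r^3)^{1/4}\le\tfrac{15}2e^{1/80}\sqrt{V_n(\lambda^0)}\,\|\Delta\|_\lambda .$$

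The numerical constant is less than $8$. ∎

**Lemma 8.** *Let $0<\delta\le1/20$, and suppose that*

$$18\kappa\sum_{k<n}\sqrt{V_k(\lambda^0)}\le\delta. \tag{9}$$

*If $\|\lambda-\lambda^0\|_{\lambda^0}\le\delta/2$, then $\|\Phi_k\lambda-\lambda^0\|_{\lambda^0}\le\delta$ for all $k\le n$.*

*Proof.* Suppose the conclusion holds up to some $k<n$. Lemma 7 gives $\kappa G_k(\Phi_k\lambda)\le8\kappa\sqrt{V_k(\lambda^0)}\le1/20$, so (A3) applies. The covariance of $\Phi_k\lambda$ is at most $\frac98tI$. Hence, by (7),

$$\|\Phi_{k+1}\lambda-\Phi_k\lambda\|_{\lambda^0}\le9\kappa\sqrt{V_k(\lambda^0)}.$$

By (9), these increments sum to at most $\delta/2$, which completes the induction. ∎

### B.2 A Stopping Time across Scales

Fix $N,m,Q$ as in the theorem, and write $\omega=\omega_m$ and $H=50NQ$. With independent standard Gaussians $\xi_j$, independent of $X$, define

$$Y_m=X,\qquad Y_{j+1}=Y_j+\sqrt{t_{j+1}}\,\xi_{j+1},\qquad Z=\lim_jY_j,\qquad\Lambda_j=(Y_j,t_jI).$$

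Let $\mathcal F_j=\sigma(Y_m,\dots,Y_j)$. Given $\mathcal F_j$, the variable $Z$ has density $q_{\Lambda_j}$. Each $Y_j$ has a density bounded by $M$. This randomness belongs to the analysis only, and $g_n$, $\Phi_n$ and $w_n$ are deterministic functions.

Let $q$ be any positive probability density, and let $h=\log(q/\pi)$. Then

$$h(Z)=\log\frac{q(Z)}{\pi(X)}+f(Z)-f(X),\qquad\mathbb E\frac{q(Z)}{\pi(X)}=1.$$

By (5) and Jensen's inequality,

$$\|h_+(Z)\|_2\le1+\omega,\qquad\mathbb E\,h(Z)\le\omega. \tag{10}$$

**Lemma 9.** *Let $0\le n\le N$ and $0<\delta\le1/20$, and suppose that $\|h_k(Z)\|_2\le H$ for all $k<n$. Let $J$ be the first $j\ge m$ for which $\lambda^0=\Lambda_j$ satisfies (9). Put $\Lambda=\Lambda_J$ and $\theta=\alpha a_Jp(Y_J)/M$. Then:*

1. *$\mathbb EJ\le m+(18\kappa NH/\delta)^2$.*
2. *Given $\mathcal F_J$, the variable $Z$ has density $q_\Lambda$. Moreover, $\|\Phi_k\Lambda-\Lambda\|_\Lambda\le\delta$ for all $k\le n$.*
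3. *$\int\phi\,d\rho_0\ge\mathbb E[\theta\phi(\Lambda)]$ for every measurable $\phi\ge0$.*
4. *$\|\log_+(1/\theta)\|_2\le\log(1/\alpha)+D+2\log(\mathbb EJ+2)$.*

*Only item 3 uses (A2).*

*Proof.* For $k<n$, the sequence $g_k(\Lambda_j)=\mathbb E[h_k(Z)\mid\mathcal F_j]$ is a martingale in $j$. The conditional variance of its next increment is exactly $V_k(\Lambda_j)$. Orthogonality of martingale increments gives

$$\sum_{j\ge m}\mathbb E\,V_k(\Lambda_j)\le\|h_k(Z)\|_2^2\le H^2.$$

If (9) fails at $\Lambda_j$, then Cauchy–Schwarz gives $1\le(18\kappa/\delta)^2\,n\sum_{k<n}V_k(\Lambda_j)$. The number of failing indices is at least $J-m$. Summing over $j$ and taking expectations proves item 1.

Whether (9) holds at $\Lambda_j$ depends only on $Y_j$. Thus $J$ is an almost surely finite stopping time, which gives the first part of item 2. The second part is Lemma 8.

By (A2) and the bound on the density of $Y_j$,

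$$\int\phi\,d\rho_0\ge\sum_{j\ge m}\mathbb E\Big[\frac{\alpha a_jp(Y_j)}{M}\phi(\Lambda_j)\Big].$$

Keeping only the term $j=J$ inside the expectation proves item 3.

For item 4, note that $\log(1/a_J)\le2\log(J+2)$ and that $\log^2x$ is concave for $x\ge3$. Hence $\|\log(1/a_J)\|_2\le2\log(\mathbb EJ+2)$.

Next, the function $\log_+^2(M/p)$ is convex, and $Y_J=\mathbb E[Z\mid\mathcal F_J]$. Adding an independent centered Gaussian to $Z$ produces the law of $X+\xi$. Two applications of conditional Jensen therefore give $\|\log_+(M/p(Y_J))\|_2\le D$. ∎

### B.3 A Polynomial Bound on the Log-Density Ratios

We now verify the hypothesis of Lemma 9. The argument closes because a late stopping time costs only its logarithm.

**Lemma 10.** *We have $\|h_n(Z)\|_2\le H$ for $0\le n\le N$, and $\|\bar h_n(Z)\|_2\le H$ for $0\le n<N$.*

*Proof.* We use induction on $n$. Suppose that $\|h_k(Z)\|_2\le H$ for all $k<n$, which is vacuous when $n=0$. Apply Lemma 9 with $\delta=1/20$.

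Let $(q,w)$ be either $(q_n,w_n)$ or, if $n\ge1$, $(\bar q_{n-1},w_{n-1})$. In both cases $q=\int w(\lambda)q_{\Phi_n\lambda}\,d\rho_0(\lambda)$. Put $h=\log(q/\pi)$ and

$$W=\theta\,w(\Lambda)\,\frac{q_{\Phi_n\Lambda}(Z)}{q_\Lambda(Z)}.$$

Items 2 and 3 of Lemma 9 give $\int\psi q\ge\mathbb E[\psi(Z)W]$ for every measurable $\psi\ge0$. If $\tilde\pi$ denotes the density of $Z$, this says that

$$q(Z)/\tilde\pi(Z)\ge\mathbb E[W\mid Z].$$

The function $x\mapsto\log_+(1/x)$ is convex and nonincreasing, so

$$\|\log_+(\tilde\pi/q)(Z)\|_2\le\|\log_+(1/W)\|_2.$$

We bound the contributions of the three factors of $W$ in turn.

* The factor $\theta$ is controlled by item 4 of Lemma 9.
* By (6), $c_k\le1$, $\eta\le1$ and (8),
$$\log_+\frac1{w(\Lambda)}\le\sum_{k<n}\mathbb E_{\Phi_{k+1}\Lambda}(\bar h_k)_+\le\frac98\sum_{k<n}\big(\mathbb E_\Lambda(\bar h_k)_+^2\big)^{1/2}.$$
By (10), the right side has $L^2$ norm at most $\frac98N(1+\omega)$.
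* By (5) and Lemma 6 with $k=-1$, the term $\log_+(q_\Lambda/q_{\Phi_n\Lambda})(Z)$ has $L^2$ norm at most $1.01$.

Also, (5) gives $\|\log_+(\pi/\tilde\pi)(Z)\|_2\le1$. These estimates control the negative part of $h(Z)$, and (10) controls its positive part. Altogether,

$$\|h(Z)\|_2\le\log(1/\alpha)+D+5N(1+\omega)+2\log\big(m+2+(360\kappa NH)^2\big).$$

Let $x=NQ\ge3$. The first three terms sum to at most $9x$. The last is at most $4\log(18001x^2)\le22x$. The total is less than $50x=H$, which completes the induction. ∎

### B.4 Completion of the Proof

By Lemma 10, we may apply Lemma 9 with $n=N$ and $\delta=1/(NH)$. Item 1 gives

$$\mathbb EJ+2\le Q+2+(45000\,Q^3N^4)^2\le(15QN)^8. \tag{11}$$

For $n<N$, item 2 and (8) show that $\bar g_n(\Phi_{n+1}\Lambda)$ is integrable. Together with (10), they give

$$\mathbb E\,\bar g_n(\Phi_{n+1}\Lambda)\le\mathbb E\,\bar h_n(Z)+\tfrac52\delta H\le\omega+\frac5{2N}. \tag{12}$$

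Item 3 with $\phi=w_N$ gives $\mathbb E[\theta w_N(\Lambda)]\le1$. By Jensen's inequality, $\mathbb E\log w_N(\Lambda)\le\mathbb E\log(1/\theta)$.

We combine this with Proposition 1 and (6), and then use item 4, (11) and (12):

$$\begin{aligned}
\eta\sum_{n=1}^N\mathcal L(\rho_n)&\le-\sum_{n<N}\log c_n\\
&\le\mathbb E\log\frac1\theta+\eta\sum_{n<N}\mathbb E\,\bar g_n(\Phi_{n+1}\Lambda)\\
&\le\log\frac1\alpha+D+16\log(15QN)+\eta N\omega+\frac52 .
\end{aligned} \tag{13}$$

Since $16\log(20/15)>4$, division by $\eta N$ proves (3). ∎

## C Proofs of the Corollary and Remark 1

**Corollary.** We first show that $\omega_m\to0$. Fix $\xi$. On any ball, the integral of

$$\pi(x)\big(f(x+\sqrt{t_m}\,\xi)-f(x)\big)^2$$

tends to zero, because $\pi$ is bounded and translations are continuous in $L^2_{\rm loc}$. Outside a large ball, the integral is small uniformly in $m$ by (A1). The full integral is at most $C(1+|\xi|)^{2k}$, so dominated convergence in $\xi$ gives $\omega_m\to0$.

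For the first claim, let $N\to\infty$ and then $m\to\infty$ in (3). For the second, take $m=\lceil\beta N\rceil$. ∎

**Remark 1.** Put $b=\Sigma^{1/2}\nabla_\mu g_n$ and $B=\Sigma^{1/2}(\nabla_\mu^2g_n)\Sigma^{1/2}$. The Gaussian identity $\nabla_\Sigma g_n=\frac12\nabla_\mu^2g_n$ gives $G_n^2=|b|^2+\frac12\|B\|_F^2$.

If $2\tau G_n\le1/20$, then $\|\tau B\|_{\rm op}\le1/2$. The update (2) is then well defined, and

$$\Sigma^{-1/2}(\mu_+-\mu)=-\tau(I+\tau B)^{-1}b,\qquad\Sigma^{-1/2}(\Sigma_+-\Sigma)\Sigma^{-1/2}=-\tau(I+\tau B)^{-1}B.$$

Its Fisher length is therefore at most $2\tau G_n$.

For diagonal $\Sigma$, replacing $B$ by its diagonal increases neither its Frobenius norm nor its operator norm. We extend the diagonal update by the identity on nondiagonal parameters.

Finally, if $\mathbf C\preceq\kappa_0\mathbf F^{-1}$, the vector $\tau\mathbf C\nabla g_n$ has Fisher norm at most $\tau\kappa_0G_n$. This proves (A3) in the coordinates $(\mu,\Sigma)$. In the coordinates $(\mu,\Sigma^{-1})$, converting a small precision increment to a covariance increment costs at most a factor of two, as above. ∎

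## D Proof of Proposition 3

By Proposition 1 and the hypothesis, $\mathcal L(\rho_{n+1})\le\mathcal L(\bar\rho_n)\le\mathcal L(\rho_n)$. Hence $\mathcal L(\rho_N)$ is at most the average in (3).

If (4) holds, Lemma 5 with $r=1$ and $T=T_n$ gives $\mathcal L(\bar\rho_n)\le\int g_n\,d\rho_n=\mathcal L(\rho_n)$. ∎

## E Proof of Proposition 4

We use the notation of Appendix B with $\alpha=1/2$. Note that $\delta=1/(NH)$.

Since $q_{\lambda_\circ}=p$, we have

$$\bar g_n(\lambda_\circ)=\Gamma-\mathrm{KL}(p\|\bar q_n)\le\Gamma.$$

The component $\lambda_\circ$ does not move and has initial mass at least $1/2$. By (6), both $q_n$ and $\bar q_n$ are at least $\frac12e^{-N\Gamma}p$ for $n\le N$. Together with (10), this gives

$$\|h_n(Z)\|_2,\ \|\bar h_n(Z)\|_2\le1+\omega+\log2+N\Gamma+D\le H.$$

This estimate replaces Lemma 10.

Define $J,\Lambda,\theta$ as in Section B.4. Items 1, 2 and 4 of Lemma 9 remain valid, as does (11). Let

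$$E=\{J\le J_*,\ |Y_J|\le R\}\in\mathcal F_J.$$

Markov's inequality, (11) and the bound $\mathbb E|Y_J|^2\le\mathbb E|X|^2+d$ give $\mathbb P(E^c)\le\delta^2$.

On $E$, set $\Lambda'=(r_J(Y_J),t_JI)$ and $\theta'=\theta$. On $E^c$, set $\Lambda'=\lambda_\circ$ and $\theta'=1/2$. The proof of item 3, applied to the finite initialization, gives for every measurable $\phi\ge0$

$$\int\phi\,d\rho_0\ge\mathbb E[\mathbf 1_E\,\theta\phi(\Lambda')]+\tfrac12\phi(\lambda_\circ)\ge\mathbb E[\theta'\phi(\Lambda')].$$

The estimates in the proof of item 4 give

$$\mathbb E\log(1/\theta')\le\log2+D+16\log(15QN).$$

On $E$ we have $\|\Lambda'-\Lambda\|_\Lambda\le\delta/2$, so Lemma 8 applies to $\Lambda'$. By (8), (10) and Cauchy–Schwarz, for $n<N$,

$$\begin{aligned}
\mathbb E\,\bar g_n(\Phi_{n+1}\Lambda')&\le\mathbb E[\mathbf 1_E\bar h_n(Z)]+\tfrac52\delta H+\delta^2\Gamma\\
&\le\omega+\tfrac72\delta H+\delta^2\Gamma\le\omega+\frac4N .
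\end{aligned}$$

Thus (13) holds with $(\Lambda',\theta')$ in place of $(\Lambda,\theta)$, and with $4$ in place of $5/2$. Since $16\log(20/15)>4$, the bound (3) follows. ∎
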